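# Online Control of Unknown Unstable Systems from Noisy Observations: The Minimax Dynamic Regret Is Θ(T/log T)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic regret of steering an unknown linear system to a set point, when the state is observed through bounded noise and there is no process disturbance. The known $\mathcal O(T^{2/3})$ guarantee for this model assumes open-loop stability. We ask what is possible without it. Linear regret is the natural guess, because stabilizing feedback passes the noise into the state. We show that, for systems that start at rest and have no eigenvalue at $1$, the minimax regret is instead $\Theta(T/\log T)$. Our algorithm needs no stabilizing controller and revises its open-loop plan only once. For $x_{t+1}=ax_t+u_t$ with $a>1$ and cost $(x-1)^2$, the exact local minimax constant is $2\frac{a+1}{a-1}\log a$. For the same system, the regret is linear if the horizon is unknown, or if the known initial state is nonzero, even when it is the set point itself.

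## I. Introduction

Online control evaluates a learning controller by its regret over a finite horizon $T$. Dynamic regret uses the most demanding benchmark: the best input sequence, computed with full knowledge of the system and the costs. This benchmark needs no sensor, so every effect of sensor noise on the state is charged to the learner.

Muthirayan, Yuan, Kalathil and Khargonekar [1] obtain $\mathcal O(T^{2/3})$ dynamic regret for an unknown linear system with bounded observation noise. After exploration, their controllers never read the sensor again. They apply model predictive control (MPC) to a simulated state. This keeps the noise out of the system, and it works because they assume spectral radius $\rho(A)<1$.

An unstable system seems to allow no such solution. Without feedback, any model error grows exponentially. With feedback, the noise enters at every step. This leads to our question: *can an unknown unstable system be controlled from noisy observations with sublinear dynamic regret, and at what rate?*

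**Related work:** The closest work is [1], together with the certainty equivalent approach of [2]. Regret bounds for unstable systems without an initial stabilizing controller are given in [3], [4], where the state is observed exactly. Partial observation is treated in [5], and lower bounds and minimax rates for linear quadratic Gaussian control appear in [6], [7]. The benchmark in these three works is a feedback controller that suffers from the same sensor noise as the learner. For unstable systems, linear time-invariant stabilization must transmit a minimum noise power [8], and an uncertain initial state requires a minimum data rate [9]. These limits suggest linear regret, but they do not cover general finite-horizon policies with a known initial state.

**Open-loop design:** We use several classical ideas. Placing repeated zeros of the input at estimated poles is the principle of robust input shaping [10], [11]. The link between polynomial approximation and open-loop control of a family of systems comes from ensemble control [12]. The tracking cost $(a+1)/(a-1)$ of a zero at $a>1$ is known from the theory of performance limitations [13]. Correlating observations with random signs to remove non-stochastic noise follows [14], as does [1].

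**Main Contributions:** We give a Shaped Open-Loop (SOL) algorithm with *$\mathcal O(T/\log T)$ dynamic regret in any dimension, for any spectrum that excludes $1$*. Its main new component is a probing pulse that excites an unknown unstable system and then leaves it exponentially close to rest, without feedback. We prove a *matching lower bound for all randomized policies, with the exact constant* for scalar systems. We also show that starting at rest and knowing the horizon are both necessary. To our knowledge, no sublinear dynamic regret bound was previously known for unstable systems in this model.

### A. Notation

We write $\|\cdot\|$ for the Euclidean, operator or $\ell^2$ norm, and $X^\dagger$ for the pseudoinverse. The coefficients of a polynomial $f$ are $f_j$, taken to be zero outside their range, and $\|f\|_1=\sum_j\|f_j\|$. Logarithms are natural. The positive constants $C,c$ do not depend on $T$ and may change between lines. Throughout, $T$ is sufficiently large.

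## II. Problem Formulation and Preliminaries

### A. Problem Statement

The system and its observations are
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=x_t+\epsilon_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown $\theta^\star=[A,B]$. A policy selects $u_t$ from $y_{0:t}$ and its own random seed. Its cost and dynamic regret are
$$J_T=\sum_{t=0}^Tc_t(x_t,u_t),\qquad R_T=J_T-\inf_{u_{0:T}}J_T .$$

**Assumption 1 (System model).**
(i) $\theta^\star$ lies in a known compact set $\Theta$. Every pair in $\Theta$ is controllable, has $B$ of full column rank, and has no eigenvalue at $1$.
(ii) $x_0=0$.
(iii) $\|\epsilon_t\|\le\epsilon_c$, and the noise sequence is fixed independently of the seed.

**Assumption 2 (Set-point costs).** The costs are nonnegative and locally Lipschitz, uniformly in $t$. There are a known $b$ and an unknown $\bar u$ such that $b=Ab+B\bar u$ and $c_t(b,\bar u)=0$ for all $t$.

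*Remark 1.* In [1] it is assumed that $c_t(x,u)\ge\underline\alpha\sigma(x)$, and that the minimum $M$-step cost from $x$ is at most $\overline\alpha\sigma(x)$. If $M\ge2$ and $\sigma$ vanishes exactly at $b$, this yields the equilibrium in Assumption 2. Indeed, an optimal plan from $b$ has zero cost, so its first input keeps the state at $b$. That input is unique because $B$ is injective.

Our lower bounds use the scalar instance
$$x_{t+1}=ax_t+u_t,\qquad a>1,\qquad c_t(x,u)=(x-1)^2 .\tag{2}$$
It satisfies the cost assumption of [1] with $\underline\alpha=\overline\alpha=1$. The costs are known in advance, so preview cannot help. Here $R_T=J_T-(x_0-1)^2$.

### B. Inputs as Analytic Functions: Preliminaries

For a scalar polynomial $f$ of degree at most $D$, let $Q^f_j=\sum_{i>j}f_iA^{i-1-j}B$ for $j\in\mathbb Z$. From rest, the input $u_t=f_{D-t}v$ produces $x_t=Q^f_{D-t}v$. Moreover,
$$Q^f(z):=\sum_{j\ge0}Q^f_jz^j=(zI-A)^{-1}\big(f(z)I-f(A)\big)B,\qquad Q^f_{-1-j}=A^jf(A)B\quad(j\ge0).\tag{3}$$
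For a vector polynomial $U$ and a contour enclosing the spectrum, let
$$U[A]=\sum_jA^jBU_j=\frac1{2\pi\mathrm i}\oint(zI-A)^{-1}BU(z)\,dz .$$

In the scalar case we identify a sequence with its power series in $w$. The all-ones sequence is $\mathbf 1=1/(1-w)$. Define
$$\beta_a(w)=\frac{aw-1}{a-w},\qquad(\mathcal U_af)(\zeta)=\frac{\sqrt{a^2-1}}{a+\zeta}\,f\Big(\frac{1+a\zeta}{a+\zeta}\Big).$$
Multiplication by $\beta_a$ and the change of variable $\mathcal U_a$ are isometries of $\ell^2$. Direct substitution gives $\mathcal U_a(\beta_af)=\zeta\,\mathcal U_af$ and
$$\mathcal U_a\mathbf 1=\sqrt{\tfrac{a+1}{a-1}}\,\frac1{1-\zeta},\qquad\text{hence}\qquad\|(1-\beta_a^k)\mathbf 1\|^2=k\,\frac{a+1}{a-1}.\tag{4}$$

We use two published estimates.

**Fact 1** ([15, Theorems 1.5 and 1.6]). For an integer $q\ge2$, the Mittag-Leffler function $E(w)=\sum_{j\ge0}w^j/\Gamma(1+j/q)$ satisfies $|E(w)|\le C_qe^{|w|^q}$ for all $w$, and $|E(w)|\le C_q$ when $\pi/q\le|\arg w|\le\pi$.

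**Fact 2** (Cartan's estimate, [16, Lecture 11]). Let $g$ be analytic on $|\xi-\xi_0|\le4e$, with $g(\xi_0)\ne0$ and $|g|\le\mathcal M|g(\xi_0)|$ there. For small $\kappa>0$, we have $|g|\ge|g(\xi_0)|\mathcal M^{-C\log(1/\kappa)}$ on $|\xi-\xi_0|\le2$, outside discs whose radii sum to at most $C\kappa$. The constant $C$ is absolute.

## III. Algorithm and Regret Performance Guarantees

The SOL algorithm has an exploration phase and a control phase, both in open loop. Given $\delta\in(0,1)$, set
$$S=2+\max_\Theta\|A\|,\qquad q=\lceil12n/\delta\rceil,\qquad\eta=\pi/q,\qquad L=\lceil\log T\rceil,$$
$$k=\Big\lceil\frac{5T\log S}{\log T}\Big\rceil,\quad K=C_\star k,\quad\nu=qK,\quad N=\lceil4(2S)^q\rceil K,\quad N_1=\Big\lfloor\frac K{4\log S}\Big\rfloor .$$
Here $C_\star$ is a large integer depending only on $\Theta$ and $\delta$. Exploration lasts $T_0=N+N_1=\mathcal O(T/\log T)$ steps.

### A. Exploration Phase

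Draw $\omega_0$ uniformly from $[0,\pi]$. The probing pulse is
$$P(z)=\sum_{j=0}^Ng_js_{j-\nu}z^j,\qquad s_j=\cos(\omega_0j)\Big(\frac{\sin(\eta j/2)}{\eta j/2}\Big)^2,\qquad g_j=\frac{K!}{K^K}\,\frac{K^{j/q}}{\Gamma(1+j/q)},$$
with $s_0=1$. The sequence $s$ is band-limited around $\pm\omega_0$. The window $g$ hardly changes it in time, yet makes $P$ exponentially small on the disc $|z|\le S$ outside two narrow sectors. The random frequency keeps these sectors away from the eigenvalues.

Draw $\xi_0,\dots,\xi_{N_1-1}$ independently and uniformly from $\{\pm1\}^m$, and apply
$$u_t=\frac1L\sum_{s<N_1}P_{N-t+s}\,\xi_s,\qquad0\le t<T_0.\tag{5}$$
For every lag $\ell$ with $|\ell-(N-\nu)|\le L$, compute
$$Y_\ell=\frac1{N_1}\sum_{s<N_1}y_{s+\ell+1}\xi_s^\top,\qquad\Phi_\ell=\frac1{N_1}\sum_{s<N_1}\begin{bmatrix}y_{s+\ell}\\u_{s+\ell}\end{bmatrix}\xi_s^\top .$$
Place these blocks side by side to form $Y$ and $\Phi$. Let $\hat\theta=[\hat A,\hat B]$ be a point of $\Theta$ nearest to $Y\Phi^\dagger$. The state at the end of this phase is $x_{T_0}=W[A]$, where
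$$W(z)=\sum_{t<T_0}u_tz^{T_0-1-t}=\frac1LP(z)\sum_{s<N_1}\xi_sz^{N_1-1-s}.$$
Let $\Omega$ be the closed $1/q$-neighborhood of the spectrum of $A$.

**Proposition 1.** *Under Assumption 1, the following hold with probability at least $1-\delta$:*

*(i) $\|W(z)\|\le Ce^{-K/5}$ on $\Omega$, with $C$ independent of $C_\star$;*

*(ii) $\|x_t\|,\|u_t\|\le1$ for $t<T_0$;*

*(iii) $\|\hat\theta-\theta^\star\|\le T^{-1/3}$.*

### B. Control Phase

Define
$$\hat p(z)=\det(zI-\hat A),\qquad H(z)=\frac{\hat p(z)}{\hat p(1)}\Big(\frac{1+z}2\Big)^{d_\star},\qquad\hat u=\hat B^\dagger(I-\hat A)b .$$
The function $|\hat p(e^{\mathrm i\omega})/\hat p(1)|^2$ is even in $\omega$, so it is at most $1+C\omega^2$. Also $|\cos(\omega/2)|\le e^{-\omega^2/8}$ on $[-\pi,\pi]$. We can therefore fix an integer $d_\star$, depending only on $\Theta$, such that
$$|H(e^{\mathrm i\omega})|\le e^{-\omega^2},\qquad|\omega|\le\pi.\tag{6}$$
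Write $H^k=\sum_{j=0}^Dh_jz^j$, where $D=(n+d_\star)k$. Let $V$ be the entrywise remainder of $z^{nk}W$ on division by $\hat p^k$. The control input is
$$u_{T_0+t}=\Big(\sum_{j\ge D-t}h_j\Big)\hat u-V_{nk-1-t},\qquad t\ge0.\tag{7}$$
The first term is a shaped step. The second cancels the residue of exploration.

> **Algorithm 1: SOL**
> 1. **Input:** $T,\delta,\Theta,b$.
> 2. **Exploration phase:** draw $\omega_0$ and $\xi$, and apply (5).
> 3. At time $T_0$, compute $\hat\theta$, $\hat u$, $H^k$ and $V$.
> 4. **Control phase:** apply (7) until time $T$.

### C. Regret Performance Guarantees

**Theorem 1 (Regret of the SOL Algorithm).** *Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, the states and inputs of SOL up to time $T$ are bounded by a constant, and*
$$R_T\le\mathcal O(T/\log T).$$
*The bounds are uniform over the admissible systems and noise sequences.*

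For the next two results, let
$$\Psi(a)=2\,\frac{a+1}{a-1}\log a .$$

**Theorem 2 (Lower Bounds).** *Consider (2) with any fixed, known $x_0$. Let $a$ be uniform on a compact interval $\mathcal I\subset(1,\infty)$ of positive length. Let the noise be i.i.d. with density $\varphi(y)=\epsilon_c^{-1}\cos^2\big(\pi y/(2\epsilon_c)\big)$ on $[-\epsilon_c,\epsilon_c]$, where $\epsilon_c>0$. For any sequence of randomized policies:*

*(i) for every $\gamma>0$, with probability tending to one,*
$$R_T\ge(1-\gamma)\,\Psi(a)\,\frac T{\log T};$$

*(ii) if $x_0\ne0$, or if the policy does not depend on $T$, then $R_T\ge cT$ with probability tending to one.*

**Theorem 3 (Sharpness of the Constant).** *Consider (2) with $x_0=0$. For every $a_0>1$ and $\gamma>0$, there are $r>0$ and a sequence of policies such that*
$$R_T\le(1+\gamma)\,\Psi(a_0)\,\frac T{\log T}$$
*with probability tending to one, uniformly over $|a-a_0|\le r$ and over noise satisfying Assumption 1(iii).*

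*Remark 2.* By averaging, Theorem 2 also bounds the worst case over $a$ and deterministic noise sequences. Thus $\Psi$ is the exact local minimax constant, whatever the noise level. It can be read as follows. The pole can be learned to accuracy about $T^{-1/2}$. With $k$ zeros at the estimate, the unstable mode has size about $a^TT^{-k/2}$ at time $T$. So $k\approx2T\log a/\log T$ zeros are needed, and by (4) each costs $(a+1)/(a-1)$.

*Remark 3.* These results describe the limits of the model, and SOL is not meant as a practical controller. It uses exact arithmetic and the absence of disturbances, and its constants grow exponentially in $n/\delta$. Theorem 2(ii) shows that its reliance on $x_0=0$ and on the horizon is unavoidable. In particular, no doubling trick is possible.

## IV. Regret Analysis

Since the costs are nonnegative, the regret of SOL satisfies
$$R_T\le\underbrace{\sum_{t<T_0}c_t(x_t,u_t)}_{\text{Term I}}+\underbrace{\sum_{T_0\le t<T_0+D}c_t(x_t,u_t)}_{\text{Term II}}+\underbrace{\sum_{T_0+D\le t\le T}c_t(x_t,u_t)}_{\text{Term III}}.$$
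We bound these terms and then turn to the lower bound. All propositions are proved in the Appendix.

### A. Regret of Terms I, II and III

Proposition 1(ii) controls Term I. For the other terms, the Cayley–Hamilton theorem gives $\|\hat p(A)\|\le CT^{-1/3}$. The input (7) leaves only a multiple of $\hat p(A)^k$ in the free response, and this offsets $T$ steps of exponential growth. We must also show that the transient stays bounded as $k$ grows.

**Proposition 2 (Control Phase).** *Suppose Assumptions 1 and 2 hold. On the event of Proposition 1, $\|x_t\|+\|u_t\|\le C$ for $T_0\le t\le T$, and*
$$\|x_t-b\|+\|u_t-\bar u\|\le CT^{-1/3}\qquad\text{for }T_0+D\le t\le T .$$

### B. Regret of an Arbitrary Policy

For the inputs realized in (2), define
$$x_t(z)=z^tx_0+\sum_{s<t}z^{t-1-s}u_s .$$
This is the state that the same inputs would produce if the pole were $z$. The main step is to show that a policy with small cost must also control all nearby poles. Otherwise, a large derivative of $x_t(z)$ of high order forces large derivatives of lower and lower order. Once the first derivative grows exponentially, the policy needs information about $a$ at a linear rate. A state that stays near $1$ cannot supply it.

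**Proposition 3 (Small Cost Forces Robustness).** *In the setting of Theorem 2, fix $\gamma\in(0,1/4]$. Let $t_1=\lfloor(1-\gamma)T\rfloor$ and $\varrho=T^{-1/2-\gamma}$. There is $c_\gamma\in(0,1)$ such that, with probability $1-o(1)$ uniformly over policies, either $J_T>c_\gamma T$ or*
$$|x_{t_1}(z)-x_{t_1}(a)|\le1\qquad\text{for all complex }z\text{ with }|z-a|\le\varrho.\tag{8}$$

The price of this robustness is deterministic.

**Proposition 4 (Cost of Robustness).** *If (8) holds and $J_T\le T$, then*
$$J_T\ge\Big(\frac{1-2\gamma}{1+2\gamma}-o(1)\Big)\Psi(a)\frac T{\log T},\tag{9}$$
$$|x_t|\le e^{-cT/\log T}\qquad\text{for all }0\le t\le cT/\log T.\tag{10}$$

### C. Attaining the Constant

SOL spends a fixed fraction of its regret on exploration. When $a$ is known to lie in a short interval, this can be avoided. The policy moves to the set point using zeros at the nominal pole and learns on the way. It then shifts almost all of these zeros to the estimated pole.

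**Proposition 5 (Local Policy).** *Consider (2) with $x_0=0$. For $a_0>1$ and $\gamma\in(0,1)$, there are $r>0$ and policies such that, with probability $1-o(1)$ uniformly over $|a-a_0|\le r$ and admissible noise,*
$$J_T\le\big((1+\gamma)^2(1+2\gamma)^2+o(1)\big)\Psi(a_0)\frac T{\log T}.$$

### D. Proofs of the Main Results

*Proof of Theorem 1.* By Propositions 1 and 2, the states and inputs stay in a fixed ball. On this ball, $c_t(x,u)\le C(\|x-b\|+\|u-\bar u\|)$. Terms I, II and III are therefore $\mathcal O(T_0)$, $\mathcal O(D)$ and $\mathcal O(T^{2/3})$. ∎

*Proof of Theorem 2.* Part (i) follows from Proposition 3 and (9), since $\gamma$ is arbitrary. For (ii), take $\gamma=1/4$. With probability $1-o(1)$, either $J_T>c_\gamma T$ or (10) holds. If $x_0\ne0$, then (10) fails at $t=0$.

If the policy does not depend on $T$, it generates one infinite random trajectory. Either this trajectory is identically zero and $J_T=T+1$, or some $x_t$ is nonzero and (10) fails for all large $T$. Dominated convergence gives $\mathbb P(J_T\le c_\gamma T)\to0$. ∎

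*Proof of Theorem 3.* Apply Proposition 5 with a smaller $\gamma$. ∎

## V. Conclusion

Open-loop stability is not necessary for sublinear dynamic regret under observation noise. From rest and with a known horizon, the minimax rate for set-point costs is $T/\log T$, and the scalar constant is $\Psi(a)$. Systems with an eigenvalue at $1$, costs without a common zero-cost equilibrium, and the exact constant in higher dimensions remain to be studied.

## Appendix: Proofs of the Propositions

### A. Proof of Proposition 1

*Step 1: The pulse is small near the spectrum.* With probability at least $1-6n\eta/\pi\ge1-\delta/2$, the argument of every nonzero eigenvalue is at angular distance at least $3\eta$ from $\pm\omega_0$. Fix such an $\omega_0$.

If $z\in\Omega$ and $|z|>1/2$, then $|\lambda/z-1|\le2/q$ for some eigenvalue $\lambda$. Their arguments differ by at most $\arcsin(2/q)\le\eta$. Hence $\arg z$ is at distance at least $2\eta$ from $\pm\omega_0$.

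Let $\chi$ be the density on the circle of $\pm\omega_0+\omega'+\omega''$. Here the sign is fair, $\omega'$ and $\omega''$ are uniform on $[-\eta/2,\eta/2]$, and all three are independent. Then $\chi$ is Lipschitz, is supported within $\eta$ of $\pm\omega_0$, and satisfies $s_j=\int e^{-\mathrm ij\omega}\chi(\omega)\,d\omega$. Therefore
$$\sum_{j\ge0}g_js_{j-\nu}z^j=\frac{K!}{K^K}\int e^{\mathrm i\nu\omega}E\big(K^{1/q}ze^{-\mathrm i\omega}\big)\chi(\omega)\,d\omega .$$
For $z\in\Omega$, Fact 1 bounds $|E|$ here by $C$ if $|z|>1/2$, and by $Ce^{K2^{-q}}$ otherwise. Also $K!/K^K\le e\sqrt Ke^{-K}$. Since $|z|\le S$, the terms with $j>N$ contribute at most
$$2^{-N}E(2SK^{1/q})\le C2^{-N}e^{(2S)^qK}\le Ce^{-K}.$$
Thus $|P|\le Ce^{-K/2}$ on $\Omega$. As $S^{N_1}\le e^{K/4}$, part (i) follows.

*Step 2: The response has bounded energy.* By Cramer's rule, $\|(zI-A)^{-1}\|\le C$ whenever $|z|\le S$ and $z$ is at distance at least $1/(2q)$ from the spectrum. Integrating over $\partial\Omega$ gives $\|P(A)\|\le Ce^{-K/2}$. By (3), $\|Q^P\|\le Ce^{-K/2}$ on $\partial\Omega$, and hence on $\Omega$ by the maximum principle. At points of the unit circle outside $\Omega$, (3) gives
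$$Q^P(z)=P(z)G(z)+\mathcal O(e^{-K/2}),\qquad G(z)=(zI-A)^{-1}B .$$

The function $f(s)=K^s/\Gamma(1+s)$ is log-concave, with $f(K-1)=f(K)\le2f(K+1)$. This gives $0<g_j\le2$. Also $g_{\nu+j}\to1$ for each fixed $j$. Since $|s_j|\le C/(1+j^2)$, dominated convergence shows that $e^{-\mathrm i\nu\omega}P(e^{\mathrm i\omega})\to2\pi\chi(\omega)$ uniformly.

Let $Z_j$ be $Q_j^P$ stacked on $P_jI_m$. Then, uniformly in $\omega$, $\omega_0$ and $\theta^\star$,
$$\sum_{j\ge0}Z_je^{\mathrm i(j-\nu)\omega}\longrightarrow\bar Z(\omega):=2\pi\chi(\omega)\begin{bmatrix}G(e^{\mathrm i\omega})\\I_m\end{bmatrix},\tag{11}$$
where $\bar Z=0$ off the support of $\chi$. This support avoids $\Omega$, so $\bar Z$ is uniformly bounded and Lipschitz. For $-N_1\le j<0$, (3) gives $\|Z_j\|\le Ce^{-K/4}$. By Parseval's identity,
$$\sum_{j\ge-N_1}\|Z_j\|^2\le C.\tag{12}$$
For $t<T_0$, the stacked vector $(x_t,u_t)$ equals $L^{-1}\sum_sZ_{N-t+s}\xi_s$. By Hoeffding's inequality, (ii) fails with probability at most $CTe^{-cL^2}=o(1)$.

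*Step 3: Excitation.* For a unit vector $v=(v_1,v_2)$, controllability implies that the rational function $v_1^\top G+v_2^\top$ is not identically zero. Hence $\int\|v^\top\bar Z\|^2>0$. This integral is continuous on the compact set of triples $(v,\theta^\star,\omega_0)$ for which the spectrum is at distance at least $1/q$ from the arcs supporting $\chi$. It is therefore bounded below.

Since $\bar Z$ is uniformly Lipschitz, its Fourier coefficients of order above $L$ carry energy $o(1)$. By (11),
$$\sum_{|j-\nu|\le L}Z_jZ_j^\top\succeq cI.\tag{13}$$

*Step 4: Estimation.* We have $\mathbb E\Phi_\ell=Z_{N-\ell}/L$. So (13) shows that $\mathbb E\Phi$ has full row rank, with least singular value at least $c/L$. Each entry of $\Phi_\ell$ is a quadratic form plus a linear form in independent signs. By (12) and the noise bound, its variance is at most $C/N_1$. Each entry of
$$Y_\ell-\theta^\star\Phi_\ell=\frac1{N_1}\sum_s(\epsilon_{s+\ell+1}-A\epsilon_{s+\ell})\xi_s^\top$$
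has second moment at most $C/N_1$.

There are $2L+1$ blocks, and $N_1\ge cT/\log T$. By Markov's inequality, both $\|\Phi-\mathbb E\Phi\|$ and $\|Y-\theta^\star\Phi\|$ are at most $L^2/\sqrt T$ with probability $1-o(1)$. Then $\|Y\Phi^\dagger-\theta^\star\|\le CL^3/\sqrt T$. Projection onto $\Theta$ at most doubles this error, which proves (iii). ∎

### B. Proof of Proposition 2

Since $\hat p(\hat A)=0$, both $\|\hat p(A)\|$ and $\|H(A)\|$ are at most $CT^{-1/3}\le T^{-1/4}$. By the choice of $k$,
$$S^T\|\hat p(A)^k\|\le S^{-T/4},\qquad S^T\|H(A)^k\|\le S^{-T/4}.\tag{14}$$
Also $\|\hat u-\bar u\|\le CT^{-1/3}$. Write $x_{T_0+t}=x^{\rm res}_t+x^{\rm step}_t$. The first part is the response to $x_{T_0}$ and $-V$, and the second is the response to the shaped step.

*Step 1: The residue.* For large $T$, the roots of $\hat p$ lie within $1/(2q)$ of the spectrum of $A$. Hence $|\hat p|\ge(2q)^{-n}$ on $\partial\Omega$. Hermite's interpolation formula gives
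$$V(z)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\zeta^{nk}W(\zeta)}{\hat p(\zeta)^k}\,\frac{\hat p(\zeta)^k-\hat p(z)^k}{\zeta-z}\,d\zeta .$$
By Proposition 1(i), $\|V\|_1\le C^ke^{-K/5}$. The quotient $U=(z^{nk}W-V)/\hat p^k$ obeys a bound of the same form on $\partial\Omega$. So do $U[A]$ and $W[A]$, and consequently $x^{\rm res}_t$ for $t\le nk$.

None of these constants depends on $C_\star$. We choose $C_\star$ so that all the bounds are at most $1$. For $t\ge nk$,
$$x_t^{\rm res}=A^{t-nk}\hat p(A)^kU[A],$$
which has norm at most $S^{-T/4}$ by (14).

*Step 2: The shaped step.* We first show that $\sup_l\|H^l\|_1\le C$. This is a classical property of convolution powers [17], and we include a short proof.

Let $\mu=H'(1)$ and $f(\omega)=e^{-\mathrm i\mu\omega}H(e^{\mathrm i\omega})$. Then $f'(0)=0$, so $|f'(\omega)|\le C|\omega|$. Apply Parseval's identity to $f^l$ and $(f^l)'$, and use (6). For $l\ge1$, this gives
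$$\sum_j\Big(1+\frac{(j-l\mu)^2}l\Big)(H^l)_j^2\le Cl^{-1/2}.$$
The reciprocals of the weights sum to at most $C\sqrt l$. The Cauchy–Schwarz inequality proves the claim. In particular, the input (7) is bounded.

By (3),
$$Q^{H^k}(z)=\sum_{l<k}H(z)^{k-1-l}H(A)^lQ^H(z),$$
so $\|Q^{H^k}\|_1\le C$. Hence $x_t^{\rm step}=\sum_{j\ge D-t}Q_j^{H^k}\hat u$ is bounded for $t\le D$. For $t\ge D$, (3) and $H(1)=1$ give
$$x_t^{\rm step}=(I-A)^{-1}\big(I-A^{t-D}H(A)^k\big)B\hat u .$$
Since $b=(I-A)^{-1}B\bar u$, (14) shows that this is within $CT^{-1/3}$ of $b$. At these times the input equals $\hat u$. ∎

### C. Proof of Proposition 3

By conditioning on the seed, we may take the policy to be deterministic. Define
$$X_t(z)=(x_0(z),\dots,x_t(z)),\qquad F_j(t)=\|X_t^{(j)}(a)\|/j!,\qquad\kappa=(\log T)^{-2}.$$
The polynomial $X_t$ is determined by $y_{0:t-1}$. Fix $\Lambda\ge1$ such that $\mu:=\min\mathcal I-1/\Lambda>1$.

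Choose $\varrho_0\in[2\varrho,3\varrho]$ with $|\mathcal I|/\varrho_0$ an integer, and set $\varrho_{i+1}=\varrho_i^2/|\mathcal I|$. The partitions of $\mathcal I$ into cells of length $\varrho_i$ are nested. Both $\log(1/\varrho_i)$ and $\log(\varrho_i/\varrho_{i+1})$ are within constant factors of $L_i:=2^i\log T$. We use the scales
$$0\le i\le i_\star:=\lceil3\log T/\log\log T\rceil .$$
Let $z_i$ be the center of the cell at scale $i$ that contains $a$. Let $\tau_i$ be the first $t\le T$ at which
$$\sum_{j\ge1}\varrho_i^j\|X_t^{(j)}(z_i)\|/j!>\kappa,$$
and set $\tau_i=T+1$ if there is none. Then $\tau_i\ge1$, and
$$\|X_t(z)-X_t(z_i)\|\le\kappa\qquad\text{for }t<\tau_i,\ |z-z_i|\le\varrho_i.\tag{15}$$
If $\tau_0>t_1$, then (8) holds. It remains to show that $\mathbb P(\tau_0\le t_1,\ J_T\le c_\gamma T)=o(1)$.

*Step 1: Before $\tau_i$, the position of $a$ in its cell is hidden.* Fix a cell, so that $\tau_i$ is a function of the observations alone. The function $\sqrt\varphi$ is Lipschitz with compact support. Two translates of $\varphi$ at distance $\Delta$ therefore have Hellinger affinity at least $1-C\Delta^2$.

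Compare any pole in the cell with the pole $z_i$. By (15), along every observation record, the product of the one-step affinities over $t<\tau_i$ is at least $1-C\kappa^2$. The event $\{t<\tau_i\}$ is determined by $y_{0:t-1}$, so the normalized one-step geometric means of the two densities define a law for the stopped record $y_{0:\tau_i-1}$. The affinity of the two stopped records is the expectation of the product under this law. It is thus at least $1-C\kappa^2$.

Consequently, conditionally on the cell, the joint law of $a$ and the stopped record is within $C\kappa$ in total variation of a law under which $a$ is uniform and independent of the record.

*Step 2: A derivative of reduced order is large at $a$.* Suppose $\tau_i\le T$, and write
$$p(\xi)=X_{\tau_i}(z_i+\varrho_i\xi)=\sum_jp_j\xi^j .$$
Let $d=d_i$ be the smallest maximizer of $26^j\|p_j\|$ over $j\ge1$. Set $l=l_i=\lceil d_i/\sqrt{\log T}\rceil$. These quantities are determined by the stopped record. Since $\sum_{j\ge1}\|p_j\|>\kappa$,
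$$\|p_d\|\ge\kappa\,26^{-d}.\tag{16}$$

Let $g=p_d^\top p^{(l)}/(l!\,\|p_d\|)$. Its coefficient of $\xi^{d-l}$ is $\binom dl\|p_d\|$, so $|g(\xi_0)|\ge\|p_d\|$ at some point with $|\xi_0|=1$. On $|\xi|\le12$,
$$|g(\xi)|\le\sum_{j\ge l}\binom jl12^{j-l}\|p_j\|\le\sum_{j\ge1}13^j\|p_j\|\le26^d\|p_d\| .$$
By Fact 2 and (16), $|g|\ge\kappa^{Cd}$ on $[-1/2,1/2]$, outside a set of measure $C\kappa$. Moreover $\kappa^{Cd}\ge T^{-o(1)l}$, because $d\le l\sqrt{\log T}$.

Now use Step 1, the bound $\varrho_i\le3T^{-1/2-\gamma}$, and a union bound over scales. With probability $1-\mathcal O(i_\star\kappa)=1-o(1)$, every $i\le i_\star$ with $\tau_i\le T$ satisfies
$$F_{l_i}(\tau_i)\ge\varrho_i^{-l_i}\kappa^{Cd_i}\ge3\sqrt T\Lambda^{l_i}.\tag{17}$$

In Steps 3 and 4, assume (17), $\tau_0\le t_1$ and $J_T\le T$. Then $F_0(t)\le3\sqrt T$ and $\|u_{0:T-1}\|\le C\sqrt T$.

*Step 3: Large derivatives keep growing.* The system equation gives
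$$X_{t+1}(z)=\big(x_0,\ zX_t(z)+u_{0:t}\big).\tag{18}$$
Comparing Taylor coefficients at $a$ yields $F_j(t+1)\ge aF_j(t)-F_{j-1}(t)$ for $j\ge1$.

Put $\mathcal F(t)=\max_{1\le j\le l_i}\Lambda^{-j}F_j(t)$. If $\mathcal F(t)\ge3\sqrt T$, the last inequality at a maximizing $j$ gives $\mathcal F(t+1)\ge(a-1/\Lambda)\mathcal F(t)$. By (17),
$$\max_{1\le j\le l_i}F_j(t)\ge\mu^{t-\tau_i}\qquad\text{for }\tau_i\le t\le T.\tag{19}$$

*Step 4: The order falls to one within $o(T)$ steps.* Let $i<i_\star$ and $\tau_i\le T$. For $t<\tau_{i+1}$ and $j\ge1$, (15) and Cauchy's estimate give $F_j(t)\le(2/\varrho_{i+1})^j$. Comparing with (19),
$$\tau_{i+1}\le\tau_i+Cl_iL_i.\tag{20}$$

Suppose also $\tau_{i+1}\le T$. On $|z-z_i|\le\varrho_i$, (15) gives $\|X_{\tau_i-1}(z)\|\le C\sqrt T$. The norm $\|X_t(z)\|$ is nondecreasing in $t$. So (18) and (20) give $\|X_{\tau_{i+1}}(z)\|\le e^{Cl_iL_i}$ on this disc. Cauchy's estimate at $z_{i+1}$ with radius $\varrho_i/2$, together with (16), yields
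$$\kappa\,26^{-d_{i+1}}\le e^{Cl_iL_i}(2\varrho_{i+1}/\varrho_i)^{d_{i+1}}.$$
Hence $d_{i+1}\le Cl_i$. At the first scale, (18) gives $\|X_t(z)\|\le e^{CT}$ on $|z-z_0|\le1$, and the same argument shows $d_0\le CT/\log T$.

For some $\lambda=C/\sqrt{\log T}$, we therefore have
$$l_0\le CT/(\log T)^{3/2},\qquad l_i\le\max(1,\lambda^il_0),$$
as long as the stopping times remain at most $T$. The increments in (20) then sum to at most
$$C\log T\sum_{i<i_\star}2^i(1+\lambda^il_0)=T^{o(1)}+\mathcal O\big(T/\sqrt{\log T}\big).$$
By induction, $\tau_i\le(1-\gamma/2)T$ for all $i\le i_\star$. Since $\lambda^{i_\star}\le T^{-3/2+o(1)}$, we have $l_{i_\star}=1$. Now (19) gives $F_1(T)\ge\mu^{\gamma T/2}$. Thus the event
$$\mathcal B=\Big\{\exists\,t\le T:\ |x_t(a)|\le3\sqrt T,\ \ |x_t'(a)|\ge\mu^{\gamma T/2}/\sqrt{T+1}\Big\}$$
occurs.

*Step 5: The event $\mathcal B$ is unlikely when the cost is small.* For $s\in(0,1)$, let $\psi$ be the probability density proportional to
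$$\max_{|x-1|\le s}\varphi(y-x)+se^{-|y-1|}.$$
Its normalizing constant is at most $1+Cs$. Treating $|x-1|\le s$ and $|x-1|>s$ separately, we get
$$\varphi(y-x)\le\psi(y)\exp\big(Cs+C_s(x-1)^2\big)\qquad\text{for all }x,y,\tag{21}$$
with $C$ independent of $s$.

Let $\mathbb Q$ be the law under which $a$ is uniform and the observations are i.i.d. with density $\psi$, independently of $a$. Under $\mathbb Q$, the polynomials $x_t(\cdot)$ are independent of $a$. A nonconstant polynomial of degree at most $T$ takes each value at most $T$ times, so
$$\int_{\{z\in\mathcal I:\,|x_t(z)|\le3\sqrt T\}}|x_t'(z)|\,dz\le6T^{3/2}.$$
Hence $\mathbb Q(\mathcal B)\le CT^3\mu^{-\gamma T/2}$. Multiplying (21) over $t$ bounds the likelihood ratio, and gives
$$\mathbb P(\mathcal B,\ J_T\le c_\gamma T)\le CT^3\mu^{-\gamma T/2}\exp\big(Cs(T+1)+C_sc_\gamma T\big).$$
Choose first $s$ and then $c_\gamma$ small. The right side then tends to zero. ∎

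### D. Proof of Proposition 4

Let $\phi(w)=\sum_{t<t_1}x_tw^t$, where $x_t=x_t(a)$. Subtracting the recursions for the poles $z$ and $a$ gives
$$x_{t_1}(z)-x_{t_1}(a)=(z-a)z^{t_1-1}\phi(1/z).$$
By (8) and the maximum principle, on $|z-a|\le\varrho$,
$$|\phi(1/z)|\le\varrho^{-1}(a-\varrho)^{1-t_1}=a^{-t_1}e^{o(T)}.$$
The function $w^{t_1}\mathbf 1$ obeys a bound of the same form at $w=1/z$. So the images of both functions under $\mathcal U_a$ are at most $a^{-t_1}e^{o(T)}$ on a disc $|\zeta|\le c\varrho$. Put
$$k=\Big\lfloor\frac{(1-2\gamma)T\log a}{\log(1/\varrho)}\Big\rfloor .$$
By Cauchy's estimate, the first $k$ Taylor coefficients of both images are at most $a^{-\gamma T}e^{o(T)}$.

The tracking error is the polynomial $f=\sum_{t<t_1}(1-x_t)w^t=\mathbf 1-\phi-w^{t_1}\mathbf 1$. By (4), each of the first $k$ coefficients of $\mathcal U_af$ equals $\sqrt{(a+1)/(a-1)}+o(1)$, uniformly. Therefore
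$$J_T\ge\|f\|^2=\|\mathcal U_af\|^2\ge(1-o(1))\,k\,\frac{a+1}{a-1},$$
which is (9).

Next, $\|\mathcal U_a\phi\|=\|\phi\|\le3\sqrt T$. The map $\beta_a$ sends $|w|\le1/2$ into a disc $|\zeta|\le\varsigma<1$, uniformly over $a\in\mathcal I$. Splitting the series of $\mathcal U_a\phi$ at index $k$ gives
$$|\phi(w)|\le C\big(a^{-\gamma T}e^{o(T)}+\sqrt T\varsigma^k\big)\le e^{-2cT/\log T},\qquad|w|\le1/2 .$$
By Cauchy's estimate, $|x_t|\le2^te^{-2cT/\log T}$ for $t<t_1$. This implies (10). ∎

### E. Proof of Proposition 5

In this proof, set
$$k=\Big\lceil\frac{2(1+\gamma)T\log a_0}{\log T}\Big\rceil,\qquad K=\lceil(1+\gamma)k\rceil .$$
The constants $C$ do not depend on $r$, which is taken sufficiently small.

*Step 1: The nominal plan.* Let $\xi(w)=\sum_{s<K}\xi_sw^s$ have independent random signs as coefficients. Define
$$v=w\beta_{a_0}^K\xi,\qquad\bar x=w\beta_{a_0}^K\mathbf 1+\gamma v,\qquad u^0=(1-a_0w)\bar x/w .$$
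Then $\|v\|^2=K$, and (4) gives
$$\|\bar x-\mathbf 1\|\le1+(1+\gamma)\sqrt{K\tfrac{a_0+1}{a_0-1}}.\tag{22}$$
Cauchy's estimate on $|w|=\sqrt{a_0}$ gives $|v_t|\le C^Ka_0^{-t/2}$. We can therefore fix $T_0=\mathcal O(K)$ such that $\sum_{t<T_0}v_t^2\ge K-1$. Because of the factor $\beta_{a_0}^K$,
$$|w^{-T_0}u^0(w)|\le(Cr)^K\qquad\text{for }|w-1/a_0|\le3r.\tag{23}$$

For any bounded input $u$, the state is
$$x_t=(\mathcal S_au)_t+a^{t-1}u(1/a),\qquad(\mathcal S_au)_t:=-\sum_{s\ge t}a^{t-1-s}u_s.\tag{24}$$
On $\ell^2$ we have $\|\mathcal S_a\|\le C$ and $\|\mathcal S_a-\mathcal S_{a_0}\|\le Cr$. Also $\mathcal S_a\mathbf 1=\mathbf 1/(1-a)$, $\mathcal S_{a_0}u^0=\bar x$, and $\|u^0-(1-a_0)\mathbf 1\|\le C\sqrt K$. Hence any input $u=u^0+(a_0-a')\mathbf 1+f$, with $a'\in\mathbb R$ and $f\in\ell^2$, satisfies
$$\Big\|\mathcal S_au-\bar x-\frac{a'-a}{a-1}\mathbf 1\Big\|\le C\big(r\sqrt K+\|f\|\big).\tag{25}$$

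*Step 2: Estimation.* Apply $u^0$ for $t<T_0$. Let $\hat a$ be the projection onto $[a_0-r,a_0+r]$ of
$$\frac{\sum_{t<T_0}(y_{t+1}-u_t)v_t}{\sum_{t<T_0}y_tv_t}=a+\frac{\sum_{t<T_0}(\epsilon_{t+1}-a\epsilon_t)v_t}{\sum_{t<T_0}y_tv_t},$$
with $\hat a=a_0$ if the denominator vanishes. By (23)–(25) with $a'=a_0$, the norm of $x-\bar x$ on $[0,T_0]$ is at most $Cr\sqrt K+1$.

The map $\xi\mapsto v$ is an isometry, so $\mathbb E\langle f,v\rangle^2\le\|f\|^2$ for every deterministic $f$. The numerator of the error is therefore $\mathcal O(\sqrt K)$ in $L^2$. Up to a term of the same size, the denominator is at least
$$\gamma(K-1)-(Cr\sqrt K+1)\sqrt K .$$
For small $r$, Chebyshev's inequality gives $|\hat a-a|\le\log T/\sqrt T$ with probability $1-o(1)$. We work on this event.

*Step 3: Moving the zeros.* Regard $w^{-T_0}u^0(w)$ as a function $F(\zeta)$ of $\zeta=\beta_{\hat a}(w)$. The disc $|\zeta|\le r$ corresponds to points with $|w-1/a_0|\le3r$. By (23), the Taylor coefficients of $F$ satisfy $|F_j|\le(Cr)^Kr^{-j}$.

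Let $V=\sum_{j<k}F_j\zeta^j$, which has real coefficients. Since $K-k\ge\gamma k$, for small $r$ we have
$$\|V\|_1\le1,\qquad|F(\zeta)-V(\zeta)|\le|\zeta|^k\quad\text{on }|\zeta|\le r/2 .$$
The policy applies
$$u=u^0-w^{T_0}V(\beta_{\hat a})+(a_0-\hat a)\,w^{T_0}\beta_{\hat a}^k\mathbf 1 .$$
This agrees with $u^0$ before time $T_0$, so it is causal.

At $w=1/a$ we have $|\zeta|\le C\log T/\sqrt T$. Therefore
$$a^T|u(1/a)|\le Ca^T|\zeta|^k\le\exp\big(T\log a-(1+\gamma-o(1))T\log a_0\big),$$
which is exponentially small when $r$ is small.

Finally, apply (25) with $a'=\hat a$ and
$$f=-w^{T_0}V(\beta_{\hat a})-(a_0-\hat a)\big(1-w^{T_0}\beta_{\hat a}^k\big)\mathbf 1 .$$
By (4), $\|f\|\le1+Cr\sqrt K$. Together with (22) and (24), this gives
$$\sqrt{J_T}\le(1+\gamma)\sqrt{K\tfrac{a_0+1}{a_0-1}}+Cr\sqrt K+C\log T .$$
Take $Cr\le\gamma$, square, and substitute the value of $K$. ∎
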